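\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\Tr}{{\rm Tr}}
\allowdisplaybreaks

\begin{document}

\title{\bf Reduced rank regression with incomplete response and unbounded signal: the optimal rate for every design and sampling distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reduced rank regression when the responses are observed at random locations drawn from an unknown distribution. For a bounded signal and sub-exponential noise, Mai and Alquier proved an oracle inequality with leading constant $1+\delta$, whose remainder is the number of parameters times a logarithm, divided by the sample size. We remove the bound on the signal and identify the right remainder. It is given by the expected rank of the Jacobian of the model at the observed entries, which never exceeds the number of parameters and can be far smaller. Our inequality has leading constant one, holds with exponential confidence, and needs only a finite noise variance. It is stated for a truncated squared error, and yields the same bound for the usual squared error when the signal is bounded. With truncation at the noise level, we prove a matching lower bound for each design, sampling distribution, sample size and rank. The estimator knows neither the rank nor the sampling distribution.
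\end{abstract}

\section{Introduction}

Reduced rank regression (RRR) explains $p$ responses by $m$ predictors through a coefficient matrix of small rank $r$ \cite{anderson,izenman}. With a complete response matrix its prediction error is well understood \cite{bunea,dalalyan}. When only $n$ entries are observed \cite{luo,MA22}, each response is seen on its own group of individuals. The difficulty then depends jointly on the design $X$ and on the distribution $\Pi$ of the observed locations.

Mai and Alquier \cite{MA22}, building on \cite{MA15}, gave a guarantee for arbitrary $X$ and $\Pi$. They assume that the entries of the signal $XM^*$ are bounded by a known constant $C$, and that the noise is sub-exponential with variance at most $\sigma^2$. Their Theorem~1 states that, with probability $1-\varepsilon$, the squared error of a quasi-posterior mean is at most
\begin{multline}\label{eq:MA}
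(1+\delta)\|X\bar M-XM^*\|_{F,\Pi}^2\\
+\frac{C_1(1+\delta)^2}{\delta n}\left[4r(m+p+2)\log\left(1+\|X\|_F\|\bar M\|_F\sqrt{\frac{nmp}{C_1r(m+p)}}\right)+m+p+2\log\frac2\varepsilon\right]
\end{multline}
for every $\bar M$ of rank at most $r$, where $C_1=8(\sigma^2+C^2)$. The approach was carried over to inductive matrix completion in \cite{mai23}. Up to the logarithm, \eqref{eq:MA} matches the lower bound of \cite{KLT} for matrix completion with uniform sampling. This is optimality in the worst case over $(X,\Pi)$. It does not tell us the rate for a given pair.

Parts of \eqref{eq:MA} can be sharpened in more restricted settings. Leading constant one is obtained in \cite{KLT} for a known sampling distribution, and in \cite{dalalyan} for complete data. In matrix completion with bounded entries, the logarithm was removed in \cite{klopp,liuweng} when the sampling probabilities are bounded from below. For Gibbs posteriors on a compact parameter set, \cite{wangyang} replaces the number of parameters by a learning coefficient, but keeps a factor $\log n$ and a problem-dependent additive term. Sharp rates for the subspace shared by the responses are derived in \cite{CCK} for well-conditioned designs. For a single response, a bounded signal and an arbitrary design, \cite{MVZ} proves a deviation bound with leading constant one under a finite variance, with remainder of order $(m\log(n/m)+\log(1/\varepsilon))/n$.

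In this paper we make no assumption on $X$, on $\Pi$ or on the signal. Let $D_r$ be the expected number of degrees of freedom of a rank $r$ fit at the observed locations (Definition~\ref{def:dof}). For any level $T\geq\sigma$, we construct an estimator whose squared error, truncated entrywise at $T^2$, is at most
\[
\|X\bar M-XM^*\|_{F,\Pi}^2+cT^2\,\frac{D_r+\log(2/\varepsilon)}{n}
\]
for all $r$ and all $\bar M$ of rank at most $r$, where $c$ is a numerical constant. We then show that $\sigma^2D_r/n$ is the minimax rate at $T=\sigma$ for \emph{each} $(X,\Pi,n,r)$, and we compute $D_r$ within a factor three. One always has $D_r\leq r(\rank(X)+p)$. Under the assumptions of \cite{MA22} the truncation can be dropped, so the result improves \eqref{eq:MA} in its own setting. The gain is statistical only: our constant $c$ is large, and we do not offer an efficient algorithm.

Like that of \cite{MA22}, our estimator averages truncated predictions under a data-dependent distribution on matrices. This distribution is the equilibrium of a game rather than a Gibbs posterior. The game adapts the optimality condition of $Q$-aggregation \cite{DRZ,LR}. Its payoff uses truncated differences of losses, as in \cite{AC,catoni}; bounded pairwise comparisons are also the basis of $\rho$-estimation \cite{BBS}. The analysis goes through symmetrization with an offset \cite{LRS}. The main new tool is a maximal inequality for polynomial models (Lemma~\ref{lem:max}), which involves no norm of the parameter and no covering number. It is proved by counting linearly independent monomials, an idea used in \cite{RBG} to count zero patterns. For $X=\mathbf I$, the Jacobian rank behind $D_r$ was introduced to decide noiseless completability \cite{SC,KTT}.

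Section~\ref{sec:model} presents the model, the degrees of freedom and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{sec:proofs}.

\section{Reduced rank regression with incomplete response}\label{sec:model}

\subsection{Notations}

A \emph{cell} is a pair $I=(i,j)\in\{1,\dots,\ell\}\times\{1,\dots,p\}$. For a distribution $\Pi$ on cells, a matrix $A\in\R^{\ell\times p}$ and $T>0$, put
\[
\|A\|_{F,\Pi}^2=\sum_I\Pi_IA_I^2,\qquad L_T(A)=\sum_I\Pi_I\min(A_I^2,T^2),\qquad \|A\|_\infty=\max_I|A_I|.
\]
We write $[A]_C$ for the matrix $A$ with its entries clipped to $[-C,C]$. Three scalar functions are used throughout, and they act entrywise on matrices:
\[
\psi(z)=\max(-1,\min(z,1)),\qquad s(z)=\frac{z}{1+z^2},\qquad \kappa(z)=\frac{z^2}{1+z^2}.
\]
Note that $|s|\leq1/2$ and $s^2+\kappa^2=\kappa$.

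\subsection{Model}

The design $X\in\R^{\ell\times m}$ is known and has rows $x_1^\top,\dots,x_\ell^\top$. We observe independent pairs $(\I_t,Y_t)$, where $\I_t$ is a random cell and
\[
Y_t=F^*_{\I_t}+\mathcal E_t,\qquad t=1,\dots,n.
\]
The signal $F^*\in\R^{\ell\times p}$ is arbitrary. We let $\Pi$ be the average of the laws of $\I_1,\dots,\I_n$. The model of \cite{MA22} is the case where the cells are i.i.d.\ and $F^*=XM^*$. We need a single assumption.

\begin{assume}\label{ass:noise}
For all $t$, $\E(\mathcal E_t\mid\I_t)=0$ and $\E(\mathcal E_t^2\mid\I_t)\leq\sigma^2$.
\end{assume}

Without a bound on the signal, the loss has to be truncated. Indeed, suppose that the cells are i.i.d.\ and that $\Pi$ charges two cells $(i,j)$ and $(i',j')$ with $j\neq j'$ and $x_{i'}\neq0$. With positive probability only the first is observed, and then the data say nothing about the second. So every estimator has infinite maximal risk in $\|\cdot\|_{F,\Pi}^2$, already over rank one signals. The loss $L_\sigma$ is the natural substitute. Under Gaussian noise of variance $\sigma^2$, $L_\sigma(F-F')/\sigma^2$ is within numerical factors of the squared Hellinger distance between the laws of one observation under $F$ and under $F'$.

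\subsection{Degrees of freedom}

\begin{dfn}\label{def:dof}
For a set $\Omega$ of cells and $r\geq1$, let $d_r(\Omega)$ be the maximal rank of the Jacobian of
\[
(U,V)\in\R^{m\times r}\times\R^{p\times r}\longmapsto\big((XUV^\top)_I\big)_{I\in\Omega},
\]
and let $d_0(\Omega)=0$. Put $\hat d_r=d_r(\{\I_1,\dots,\I_n\})$ and $D_r=\E\,\hat d_r$.
\end{dfn}

The maximal rank is attained outside the zero set of a nonzero polynomial. Thus $\hat d_r$ can be computed from the data, by evaluating the Jacobian at a Gaussian point. As there are finitely many sets $\Omega$, we can fix one point $(U_0,V_0)$ at which all the maxima are attained. If $\phi_I\in\R^{r(m+p)}$ denotes the gradient of $(U,V)\mapsto(XUV^\top)_I$ at this point, then
\begin{equation}\label{eq:matroid}
d_r(\Omega)=\dim{\rm span}\{\phi_I:I\in\Omega\}.
\end{equation}
The Jacobian for rank $r+r'$ is the concatenation of Jacobians for ranks $r$ and $r'$. Hence $d_r(\Omega)$ and $D_r$ are nondecreasing and subadditive in $r$.

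\subsection{The estimator}\label{sec:estimator}

The estimator has one parameter, $T>0$. We divide the responses by $15T$, apply the construction below, and multiply the result by $15T$. So it is enough to describe it for $T=\tau:=1/15$.

Put $\lambda=10^{-5}$ and $c_1=2\cdot10^7$. For $M,M'\in\R^{m\times p}$, write $f_t=(XM)_{\I_t}$ and $f'_t=(XM')_{\I_t}$, and define
\[
A(M,M')=\frac1\lambda\sum_{t=1}^n\psi\left(\lambda\,\frac{(Y_t-f_t)^2-(Y_t-f'_t)^2}{1+(f_t-f'_t)^2}\right),\qquad
K(M,M')=\sum_{t=1}^n\kappa(f_t-f'_t),
\]
together with the penalty $\pen(M)=10c_1\hat d_{\rank(M)}$. Consider the symmetric two-player game in which playing $M'$ against $M$ earns
\[
A(M,M')+\tfrac12K(M,M')-\pen(M').
\]
A player is thus rewarded for fitting better than the opponent, and also for differing from the opponent. The second reward is what produces the leading constant one.

Let $\mathcal M_N$ consist of the first $N$ terms of a fixed enumeration of $\mathbb Q^{m\times p}$. A finite symmetric game has a symmetric mixed equilibrium \cite{nash}. Since $A$ is antisymmetric, this is a distribution $\hat\rho_N$ on $\mathcal M_N$ such that, for all $M'\in\mathcal M_N$,
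\begin{equation}\label{eq:nash}
\int\Big[A(M,M')+\tfrac12K(M,M')+\pen(M)\Big]\hat\rho_N(dM)-\frac12\iint K\,d\hat\rho_N\,d\hat\rho_N\leq\pen(M').
\end{equation}
For each cell $I$, let $\mu_I$ be the smallest median of $(XM)_I$ under $\hat\rho_N$. We average the predictions after clipping them to a window centered at this median:
\[
\hat F^{(N)}_I=\mu_I+\int\psi\big((XM)_I-\mu_I\big)\hat\rho_N(dM).
\]
The size of $\mathcal M_N$ will not enter any bound, so we let it grow. The estimator $\hat F_T$ is a cluster point of $(\hat F^{(N)})_{N\geq1}$ in $[-\infty,\infty]^{\ell\times p}$, with infinite entries replaced by $0$. Any choice of equilibria and cluster point is allowed; the lexicographically smallest ones give a measurable rule.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Main results}

In what follows, $c$ is a numerical constant. The proof gives $c=10^{12}$, and we have not tried to optimize it.

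\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:noise} hold and let $T\geq\sigma$. For any $X$, $\Pi$, $F^*$ and any $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
L_T(\hat F_T-F^*)\leq\inf_{\bar M\in\R^{m\times p}}\left\{\|X\bar M-F^*\|_{F,\Pi}^2+cT^2\,\frac{D_{\rank(\bar M)}+\log(2/\varepsilon)}{n}\right\}.
\]
\end{theorem}

The estimator does not depend on $\varepsilon$ or on $\Pi$. If $\|F^*\|_\infty\leq C$, then $|([F]_C-F^*)_I|\leq\min(|(F-F^*)_I|,2C)$ for every matrix $F$. This gives the following statement, which covers the setting of \cite{MA22}.

\begin{corollary}\label{cor:bounded}
Let Assumption~\ref{ass:noise} hold, suppose that $\|F^*\|_\infty\leq C$, and take $T=\max(\sigma,2C)$. With probability at least $1-\varepsilon$,
\[
\big\|[\hat F_T]_C-F^*\big\|_{F,\Pi}^2\leq\inf_{\bar M\in\R^{m\times p}}\left\{\|X\bar M-F^*\|_{F,\Pi}^2+4c(\sigma^2+C^2)\,\frac{D_{\rank(\bar M)}+\log(2/\varepsilon)}{n}\right\}.
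\]
\end{corollary}

In comparison with \eqref{eq:MA}, the factor $1+\delta$ has become $1$, the factor $1/\delta$ and the logarithm have disappeared, and $r(m+p)$ has become $D_r$. The noise may be heavy-tailed, and its law may depend on the cell.

\begin{remark}
The estimator of \cite{MA22} does not satisfy Corollary~\ref{cor:bounded}, whatever the constant. Take $\ell=m=2$, $p=1$, $\Pi$ uniform, $X={\rm diag}(1,h)$ and $M^*=(0,C/h)^\top$. The law of the data does not depend on $h$. For fixed data, the density of their quasi-posterior with respect to their prior is bounded uniformly in $h$, because the predictions are clipped. The scale of that prior also stays bounded as $h\to0$. So the second fitted value tends to $0$, and the error is at least $C^2/2$ in the limit, for every $n$. Here $D_1\leq2$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also covers the scheme where each cell $I$ is observed at most once, independently, with its own probability $q_I$. Append a zero row to $X$ and to $F^*$. Run one trial per cell, which returns $I$ with probability $q_I$ and otherwise a cell of the new row with response $0$. The theorem then holds with the weights $q_I$ in place of $\Pi_I$ and without the factor $1/n$.
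\end{remark}

\subsection{Optimality for each design and sampling distribution}

The next result shows that there is no pair $(X,\Pi)$ for which $D_r$ can be replaced in Theorem~\ref{thm:main} by a quantity of smaller order.

\begin{theorem}\label{thm:lower}
Let the cells be i.i.d.\ from $\Pi$, and let the noise be $\mathcal N(0,\sigma^2)$ and independent of the cells. For any $X$, $\Pi$, $n$ and $r\geq1$,
\[
\mathfrak R_r:=\inf_{\tilde F}\ \sup_{\rank(M^*)\leq r}\E\,L_\sigma(\tilde F-XM^*)\geq\frac{\sigma^2D_r}{2(n+1)},
\]
where the infimum is over all estimators, including those that know $\Pi$ and $r$.
\end{theorem}

If $X$ has no zero row and $r\geq1$, then $D_r\geq1$. Integrating Theorem~\ref{thm:main} over $\varepsilon$ then determines the minimax rate.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, if $X$ has no zero row, then
\[
\frac{\sigma^2D_r}{4n}\leq\mathfrak R_r\leq3c\,\frac{\sigma^2D_r}{n}.
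\]
The upper bound is attained by $\hat F_\sigma$ for all $\Pi$ and $r$ at once, and under any noise satisfying Assumption~\ref{ass:noise}.
\end{corollary}

It remains to make the rate explicit. Let $W_j\subset\R^m$ be the span of the covariates $x_i$ of the individuals for whom response $j$ has been observed.

\begin{theorem}\label{thm:formula}
For $r\geq1$, put
\[
\hat e_r=\sum_{j=1}^p\min(r,\dim W_j)+\min_W\Big\{r\dim W+\sum_{j=1}^p\big(\dim W_j-\dim(W_j\cap W)\big)\Big\},
\]
where $W$ ranges over the subspaces of $\R^m$. Then $\hat d_r\leq\hat e_r\leq3\hat d_r$.
\end{theorem}

The first sum is the cost of the loadings of the responses. In the second term, the directions in $W$ are learned jointly at a cost of $r$ each, and the other directions are learned response by response.

\begin{remark}
Let $\Pi_{\cdot j}=\sum_i\Pi_{(i,j)}$. Taking for $W$ the row space of $X$ and using Jensen's inequality, we get
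\[
D_r\leq r\,\rank(X)+\sum_{j=1}^p\min(r,n\Pi_{\cdot j})\leq r(\rank(X)+p).
\]
Both inequalities can be very loose. If $\Pi_{\cdot j}\propto j^{-2}$, then $D_r/n\leq r\,\rank(X)/n+2\sqrt{r/n}$ for every $p$, whereas \eqref{eq:MA} is uninformative once $p\geq n$. As a second example, suppose that each response comes from its own study. Each study uses $m_0$ common covariates and $q$ covariates of its own, which are zero elsewhere, so that $m=m_0+pq$. Taking for $W$ the common directions gives $D_r\leq r(m_0+p)+pq$, to be compared with $r(m+p)=r(m_0+p)+rpq$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The expected Jacobian rank $D_r$ governs RRR with incomplete response, for every design and sampling distribution. It is attained adaptively, through an oracle inequality with leading constant one that needs no bound on the signal. Two questions are left open. First, Corollary~\ref{cor:minimax} concerns unrestricted signals and truncation at the noise level. We do not determine the rate for each $(X,\Pi)$ when $T\gg\sigma$, or when a bound on the signal is imposed. Second, it would be useful to know for which $(X,\Pi)$ the rate $D_r/n$ can be reached by a practical method, such as the Langevin algorithms of \cite{MA22}.

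\appendix
\section{Appendix: proofs}\label{sec:proofs}

We first establish five lemmas, and then prove the three theorems in turn.

\subsection{Preliminary results}

The first two lemmas concern a map $\Phi:\R^q\to\R^n$ whose coordinates are polynomials of degree at most two. Let $k$ be the maximal rank of its Jacobian. For $J\subset\{1,\dots,n\}$, put $\Phi_J=\prod_{t\in J}\Phi_t$. We start with a standard bound on the Hilbert function, proved here for completeness.

\begin{lemma}\label{lem:hilbert}
For each $j\geq0$, the functions $\Phi_J$ with $|J|=j$ span a space of dimension at most $\binom{2j+k}{k}$.
\end{lemma}

\begin{proof}
Choose $\theta_0$ at which the Jacobian has rank $k$, and a $k$-dimensional subspace $E$ on which $d\Phi(\theta_0)$ is injective. The rank is constant near $\theta_0$. By the constant rank theorem, $\Phi$ maps a neighborhood of $\theta_0$ onto a $k$-dimensional manifold, and its restriction to $\theta_0+E$ is a local diffeomorphism at $\theta_0$ into this manifold. Hence $\Phi(O)\subset\Phi(\theta_0+E)$ for some neighborhood $O$ of $\theta_0$.

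If a linear combination of the $\Phi_J$ vanishes on $\theta_0+E$, it therefore vanishes on $O$, and so everywhere, being a polynomial. Restriction to $\theta_0+E$ thus embeds our space into the polynomials of degree at most $2j$ in $k$ variables.
\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $\nu\in(0,1)$. Let $(\xi_t,\zeta_t)$, $t\leq n$, be independent integrable pairs with $\E\xi_t=0$ and $\E\zeta_t\leq-\nu$. Suppose that almost surely $1+\xi_ts(z)+\zeta_t\kappa(z)\geq0$ for all $z\in\R$. Then
\[
\E\sup_{\theta\in\R^q}\prod_{t=1}^n\Big(1+\xi_ts(\Phi_t(\theta))+\zeta_t\kappa(\Phi_t(\theta))\Big)\leq\left(\frac2\nu\right)^{k+1}.
\]
\end{lemma}

\begin{proof}
We have
\[
1+\xi_ts(z)+\zeta_t\kappa(z)=\frac{(1,z)Q_t(1,z)^\top}{1+z^2},\qquad Q_t=\begin{pmatrix}1&\xi_t/2\\ \xi_t/2&1+\zeta_t\end{pmatrix}.
\]
By assumption each $Q_t$ is positive semidefinite, and hence so is $Q=Q_1\otimes\dots\otimes Q_n$. Put
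\[
g(\theta)=\bigotimes_{t=1}^n(1,\Phi_t(\theta))^\top=\big(\Phi_J(\theta)\big)_{J\subset\{1,\dots,n\}}.
\]
The product in the statement is the Rayleigh quotient $g(\theta)^\top Qg(\theta)/\|g(\theta)\|^2$.

Let $\mathcal H_j$ be the span of the vectors $(\Phi_J(\theta))_{|J|=j}$ as $\theta$ varies. Since row rank equals column rank, Lemma~\ref{lem:hilbert} gives $\dim\mathcal H_j\leq\binom{2j+k}{k}$. Let $P$ be the orthogonal projection onto $\bigoplus_j\mathcal H_j$. It is deterministic and block diagonal, with $\sum_{|J|=j}P_{JJ}=\dim\mathcal H_j$. Every $g(\theta)$ lies in its range. So the supremum is at most the largest eigenvalue of $PQP$, which is at most $\Tr(PQ)$.

By independence, $\E Q=\bigotimes_t{\rm diag}(1,1+\E\zeta_t)$. Moreover $0\leq1+\E\zeta_t\leq\gamma^2$, where $\gamma=\sqrt{1-\nu}$. Therefore
\[
\E\,\Tr(PQ)\leq\sum_{j\geq0}\gamma^{2j}\dim\mathcal H_j\leq\sum_{i\geq0}\binom{i+k}{k}\gamma^i=(1-\gamma)^{-k-1}.
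\]
Finally, $1-\gamma\geq\nu/2$.
\end{proof}

We now turn this into a deviation inequality. For $Z\in\R^{\ell\times p}$, write
\[
S(Z)=\sum_{t=1}^nZ_{\I_t},\qquad \bar S(Z)=n\sum_I\Pi_IZ_I,
\]
so that $\bar S(Z)=\E S(Z)$ when $Z$ is deterministic. By the Cauchy--Schwarz inequality and $s^2+\kappa^2=\kappa$,
\begin{equation}\label{eq:cs}
(\alpha\kappa(z)+\beta s(z))^2\leq(\alpha^2+\beta^2)\kappa(z)\qquad\text{for all }\alpha,\beta,z\in\R.
\end{equation}

\begin{lemma}\label{lem:dev}
Let $0<\nu\leq1/100$ and $\omega=\log(2/\nu)$. Let the triples $(\I_t,\alpha_t,\beta_t)$ be independent, with $\E(\alpha_t^2+\beta_t^2\mid\I_t)\leq\nu$. Put
\[
h_t(z)=\psi(\alpha_t\kappa(z)+\beta_ts(z)),\qquad H(Z)=\sum_{t=1}^nh_t(Z_{\I_t}).
\]
Fix $r\geq0$ and $u>0$. With probability at least $1-e^{-u}$, for all $Z=XM$ with $\rank(M)\leq r$,
\[
H(Z)-\E H(Z)\leq6\nu(S+\bar S)(\kappa(Z))+2\omega(\hat d_r+D_r+1)+2u.
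\]
\end{lemma}

\begin{proof}
All suprema below are over $Z=XM$ with $\rank(M)\leq r$. Let $\eta_1,\dots,\eta_n$ be independent uniform signs, independent of everything else, and put
\[
G=\sup_Z\exp\sum_{t=1}^n\big[\eta_th_t(Z_{\I_t})-6\nu\kappa(Z_{\I_t})\big].
\]
For all real $w$ we have $e^{-1}\leq e^{\psi(w)}\leq1+w+w^2$. For $0\leq y\leq0.06$ we have $e^{-1}(1-e^{-y})\geq y/3$. Hence $e^{\psi(w)-y}\leq1+w+w^2-y/3$. Since $\psi$ is odd, \eqref{eq:cs} gives, for all $z$,
\[
0<e^{\eta_th_t(z)-6\nu\kappa(z)}\leq1+\eta_t\beta_t\,s(z)+(\eta_t\alpha_t+\alpha_t^2+\beta_t^2-2\nu)\kappa(z).
\]
Conditionally on the cells, Lemma~\ref{lem:max} applies to $\Phi(U,V)=((XUV^\top)_{\I_t})_{t\leq n}$, for which $k=\hat d_r$. It yields $\E(G\mid\I_1,\dots,\I_n)\leq e^{\omega(\hat d_r+1)}$, and so
\begin{equation}\label{eq:G}
\E\big[e^{-\omega\hat d_r}G\big]\leq e^\omega.
\end{equation}

Let primes denote an independent copy of the triples, and let $d^\cup$ be the value of $d_r$ on the union of the two samples. By \eqref{eq:matroid}, $\max(\hat d_r,\hat d'_r)\leq d^\cup\leq\hat d_r+\hat d'_r$. Jensen's inequality with respect to the copy gives
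\begin{align*}
\Gamma&:=\E\sup_Z\exp\Big\{\tfrac12\big[H(Z)-\E H(Z)-6\nu(S+\bar S)(\kappa(Z))\big]-\omega(\hat d_r+D_r)\Big\}\\
&\leq\E\sup_Z\exp\Big\{\tfrac12\big[H(Z)-H'(Z)-6\nu(S+S')(\kappa(Z))\big]-\omega d^\cup\Big\}.
\end{align*}
Exchanging the $t$-th triple with its copy preserves the joint law, and leaves $S+S'$ and $d^\cup$ unchanged. We may therefore multiply the $t$-th term of $H-H'$ by $\eta_t$. Let $G'$ be defined as $G$, from the copy and the signs $-\eta_t$. Then
\[
\Gamma\leq\E\big[e^{-\omega d^\cup}\sqrt{GG'}\big]\leq\tfrac12\E\big[e^{-\omega\hat d_r}G\big]+\tfrac12\E\big[e^{-\omega\hat d'_r}G'\big]\leq e^\omega
\]
by \eqref{eq:G}. Markov's inequality concludes the proof.
\end{proof}

The next lemma allows us to use $\hat d_r$ in the penalty in place of the unknown $D_r$.

\begin{lemma}\label{lem:rank}
For $u>0$, each of the inequalities $\hat d_r\leq2D_r+u$ and $\hat d_r\geq D_r/2-u$ holds with probability at least $1-e^{-u}$.
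\end{lemma}

\begin{proof}
We use Theorem~6.12 of \cite{BLM}. Let $\Delta\geq0$ be a function of independent variables, and let $\Delta_t$ be functions that do not depend on the $t$-th variable. If $0\leq\Delta-\Delta_t\leq1$ and $\sum_t(\Delta-\Delta_t)\leq\Delta$, then $\log\E e^{y\Delta}\leq(e^y-1)\E\Delta$ for all $y\in\R$.

By \eqref{eq:matroid}, $\hat d_r$ is the rank of the family $\phi_{\I_1},\dots,\phi_{\I_n}$. Deleting one vector lowers the rank by at most one, and lowers it only if that vector belongs to every basis extracted from the family. So $\Delta=\hat d_r$ satisfies the conditions. Apply Markov's inequality with $y=1$ and with $y=-1$.
\end{proof}

The last lemma is applied cell by cell. Recall that $\tau=1/15$.

\begin{lemma}\label{lem:point}
Let $z,z'$ be i.i.d.\ real random variables, and let $\mu$ be a median of $z$. Put $\bar s=\E s(z)$, $\bar\kappa=\E\kappa(z)$, $\bar w=\E\kappa(z-z')$ and $\hat z=\mu+\E\psi(z-\mu)$. Then
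\begin{enumerate}
\item[(i)] $\frac12\bar w+\bar s^2\leq\frac54\bar\kappa$;
\item[(ii)] $\min((b+\hat z)^2,\tau^2)\leq(b+\bar s)^2+\frac15\bar\kappa$ for all $b\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $y=zz'$, $d=(z-z')^2$, $w=\kappa(z-z')=d/(1+d)$ and
\[
Q=(1+z^2)(1+z'^2)=(1+y)^2+d.
\]
Then $Q(\kappa(z)+\kappa(z'))=d+2y+2y^2$, $Qs(z)s(z')=y$ and $Qw=d+w(2y+y^2)$. Hence
\[
Q\big[w+2s(z)s(z')-\kappa(z)-\kappa(z')\big]=w(2y+y^2)-2y^2\leq2wy-y^2.
\]
If $y\leq0$, the right-hand side is nonpositive. If $y>0$, it is at most $w^2\leq d/4\leq Q(\kappa(z)+\kappa(z'))/4$. In both cases $w+2s(z)s(z')\leq\frac54(\kappa(z)+\kappa(z'))$. Take expectations and divide by two.

(ii) If $\bar\kappa\geq1/10$, the right-hand side is at least $1/50\geq\tau^2$. Otherwise $\mathbb P(|z|>1/2)\leq5\bar\kappa<1/2$, so that $|\mu|\leq1/2$. The function $g(z)=\mu+\psi(z-\mu)$ then clips to an interval that contains $[-\frac12,\frac12]$ and is contained in $[-\frac32,\frac32]$. Thus $g(z)$ has the sign of $z$, and $|s(z)|\leq|g(z)|\leq\min(|z|,\frac32)$. It follows that
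\[
|g(z)-s(z)|=|g(z)|-\frac{|z|}{1+z^2}\leq|g(z)|\,\kappa(z)\leq\tfrac32\kappa(z),
\]
and so $|\hat z-\bar s|\leq\frac32\bar\kappa$. The map $y\mapsto\min(y^2,\tau^2)$ is $2\tau$-Lipschitz, and $3\tau=1/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By rescaling, we assume $T=\tau$, so that $\sigma\leq\tau$. Rational matrices of rank at most $r$ are dense among all matrices of rank at most $r$, and $D_r$ is nondecreasing. So we can fix a deterministic $\bar M\in\mathbb Q^{m\times p}$ that attains the infimum in the theorem up to $\tau^2/n$. Put
\[
\bar r=\rank(\bar M),\qquad B=X\bar M-F^*,\qquad \mathcal G=\{I:|B_I|\leq3\},\qquad \Lambda=\log(21/\varepsilon)\geq3.
\]
Let $R_t=Y_t-(X\bar M)_{\I_t}=\mathcal E_t-B_{\I_t}$ be the residuals of $\bar M$, and put $a_t(Z)=\kappa(Z_{\I_t})-2R_ts(Z_{\I_t})$. Expanding the squares in the definition of $A$ gives
\begin{equation}\label{eq:A}
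A(M,\bar M)=\frac1\lambda\sum_{t=1}^n\psi(\lambda a_t(Z)),\qquad Z=X(M-\bar M).
\end{equation}

\medskip\noindent\emph{Step 1: an event of probability at least $1-\varepsilon$.}
We use Lemma~\ref{lem:dev} with $\nu=40\lambda^2$, so that $\omega\leq21$, and with the three choices
\[
(\alpha_t,\beta_t)=(\lambda,0),\qquad(-\lambda,0),\qquad\mathbf 1_{\{\I_t\in\mathcal G\}}(-\lambda,2\lambda R_t).
\]
The third is admissible because $1+4(9+\tau^2)\leq40$.

To avoid paying for the number of possible ranks, we group them by degrees of freedom. For an integer $k\geq1$, let
\[
\mathcal R_k=\{0\leq r\leq\min(m,p):k-1\leq D_r<k\},\qquad u_k=\Lambda+k/4.
\]
For each nonempty $\mathcal R_k$, we require five events, all with $u=u_k$. At the largest element $r^+$ of $\mathcal R_k$, we require the three conclusions of Lemma~\ref{lem:dev} and the upper bound of Lemma~\ref{lem:rank}. At the smallest element, we require the lower bound of Lemma~\ref{lem:rank}. The total probability of failure is at most $5\sum_ke^{-u_k}\leq20e^{-\Lambda}$.

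Next, $\Sigma=\sum_t\mathbf 1_{\{\I_t\notin\mathcal G\}}\psi(\lambda|R_t|)$ is a sum of independent variables with values in $[0,1]$. Thus $\E e^\Sigma\leq e^{2\E\Sigma}$, and $\Sigma\leq2\E\Sigma+\Lambda$ except with probability $e^{-\Lambda}$. From now on we work on the intersection of all these events. It has probability at least $1-\varepsilon$, and it does not depend on $N$.

\medskip\noindent\emph{Step 2: consequences.}
Let $r\in\mathcal R_k$, so that $D_r<k\leq D_r+1$. By monotonicity in $r$,
\[
k/4-1/2-\Lambda\leq\hat d_r\leq\hat d_{r^+}\leq9k/4+\Lambda.
\]
Since $\Lambda\geq3$, this gives
\begin{equation}\label{eq:dD}
\hat d_r\leq3D_r+2\Lambda,\qquad D_r\leq4\hat d_r+5\Lambda.
\end{equation}
It also bounds the remainder in Lemma~\ref{lem:dev}:
\[
2\omega(\hat d_{r^+}+D_{r^+}+1)+2u_k\leq137k+44\Lambda+42\leq140(D_r+\Lambda).
\]
Let $Z=XM$ with $\rank(M)=r$, and abbreviate $\kappa(Z)$ and $s(Z)$ by $\kappa$ and $s$. For each of our three choices,
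\begin{equation}\label{eq:three}
\frac{H(Z)-\E H(Z)}\lambda\leq240\lambda(S+\bar S)(\kappa)+\frac{140}\lambda(D_r+\Lambda).
\end{equation}
For the first two choices, $H(Z)=\pm\lambda S(\kappa)$. The first one yields $S(\kappa)\leq2\bar S(\kappa)+280(D_r+\Lambda)/\lambda$. So the right-hand side of \eqref{eq:three} is at most $720\lambda\bar S(\kappa)+c_1(D_r+\Lambda)$. In particular,
\begin{equation}\label{eq:K}
|S(\kappa)-\bar S(\kappa)|\leq\tfrac1{100}\bar S(\kappa)+c_1(D_r+\Lambda).
\end{equation}
For the third choice, $-H(Z)=\sum_{t:\I_t\in\mathcal G}\psi(\lambda a_t(Z))$. We have $\E(R_t\mid\I_t)=-B_{\I_t}$, and $|\psi(w)-w|\leq w^2/4$ for all $w$. Together with \eqref{eq:cs}, these give
\[
-\E H(Z)/\lambda\geq\bar S\big(\mathbf 1_{\mathcal G}(\kappa+2Bs)\big)-10\lambda\bar S(\kappa),
\]
where products are entrywise. As $730\lambda\leq1/100$, we obtain
\begin{equation}\label{eq:good}
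\frac1\lambda\sum_{t:\I_t\in\mathcal G}\psi(\lambda a_t(Z))\geq\bar S\big(\mathbf 1_{\mathcal G}(\kappa+2Bs)\big)-\tfrac1{100}\bar S(\kappa)-c_1(D_r+\Lambda).
\end{equation}
Outside $\mathcal G$ we only use $a_t(Z)\geq-|R_t|$ and $\E(|R_t|\mid\I_t)\leq|B_{\I_t}|+\tau$:
\begin{equation}\label{eq:bad}
\frac1\lambda\sum_{t:\I_t\notin\mathcal G}\psi(\lambda a_t(Z))\geq-\frac\Sigma\lambda\geq-2\bar S\big(\mathbf 1_{\mathcal G^c}(|B|+\tau)\big)-\frac\Lambda\lambda.
\end{equation}

\medskip\noindent\emph{Step 3: the equilibrium condition.}
Let $N$ be so large that $\bar M\in\mathcal M_N$. For each cell $I$, let $\bar s_I,\bar\kappa_I,\bar w_I,\hat z_I$ be the quantities of Lemma~\ref{lem:point} for the variable $z=(XM-X\bar M)_I$, with $M\sim\hat\rho_N$ and with the smallest median. By translation equivariance, $\hat F^{(N)}-F^*=B+\hat z$. Define the matrix
\[
\Psi=\mathbf 1_{\mathcal G}(\bar\kappa+2B\bar s)-2\cdot\mathbf 1_{\mathcal G^c}(|B|+\tau)+\tfrac12\bar\kappa-\tfrac12\bar w-\tfrac1{100}\big(\tfrac32\bar\kappa+\tfrac12\bar w\big).
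\]
Take $M'=\bar M$ in \eqref{eq:nash}. Bound the term in $A$ by \eqref{eq:A}, \eqref{eq:good} and \eqref{eq:bad}, and bound the two terms in $K$ by \eqref{eq:K}. These inequalities are applied to differences of two matrices, for which $D_{\rank(M_1-M_2)}\leq D_{\rank(M_1)}+D_{\rank(M_2)}$. With $\bar D=\int D_{\rank(M)}\hat\rho_N(dM)$, we get
\[
\bar S(\Psi)\leq\pen(\bar M)-\int\pen\,d\hat\rho_N+c_1\big(\tfrac52\bar D+\tfrac32D_{\bar r}+2\Lambda\big)+\frac\Lambda\lambda.
\]
By \eqref{eq:dD}, $\frac52c_1\bar D\leq\int\pen\,d\hat\rho_N+\frac{25}2c_1\Lambda$ and $\pen(\bar M)\leq c_1(30D_{\bar r}+20\Lambda)$. Since $1/\lambda\leq c_1/2$,
\begin{equation}\label{eq:Psi}
\bar S(\Psi)\leq35c_1(D_{\bar r}+\Lambda).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
We claim that $\min((B+\hat z)^2,\tau^2)\leq B^2+\Psi$ at every cell. On $\mathcal G$, Lemma~\ref{lem:point}(i) gives
\[
B^2+\Psi\geq(B+\bar s)^2+\Big(\frac32-\frac54-\frac{11}{400}\Big)\bar\kappa\geq(B+\bar s)^2+\frac15\bar\kappa,
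\]
and the claim follows from Lemma~\ref{lem:point}(ii). Outside $\mathcal G$, we have $|B|>3$ and $\bar w\leq1$, so that
\[
B^2+\Psi\geq B^2-2|B|-2\tau-1\geq1\geq\tau^2.
\]
Summing the claim against $\Pi$ and using \eqref{eq:Psi}, we find
\[
L_\tau(\hat F^{(N)}-F^*)\leq\|X\bar M-F^*\|_{F,\Pi}^2+\frac{35c_1(D_{\bar r}+\Lambda)}n.
\]
The right-hand side does not depend on $N$. The loss extends continuously to $[-\infty,\infty]^{\ell\times p}$, and replacing an infinite entry by $0$ cannot increase it. So the same bound holds for $\hat F_\tau$.

Finally, $35c_1\leq1.6\cdot10^{11}\tau^2$ and $\Lambda\leq5\log(2/\varepsilon)$. Hence, with $c=10^{12}$,
\[
35c_1(D_{\bar r}+\Lambda)+\tau^2\leq c\tau^2\big(D_{\bar r}+\log(2/\varepsilon)\big).
\]
By the choice of $\bar M$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Far from the origin, the model is close to its tangent space. We use this to reduce the problem to a linear model, where we follow the leverage argument for least squares of \cite{mourtada}.

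\begin{proof}
By rescaling, take $\sigma=1$. Let $(U_0,V_0)$ and $\phi_I$ be as in \eqref{eq:matroid}. For $\theta=(U,V)$, let $G_\theta=X(U_0V^\top+UV_0^\top)$, so that $(G_\theta)_I=\langle\phi_I,\theta\rangle$. For $u>0$, the matrix $M_{u,\theta}=(uU_0+U/u)(uV_0+V/u)^\top$ has rank at most $r$, and
\[
XM_{u,\theta}=u^2XU_0V_0^\top+G_\theta+u^{-2}XUV^\top.
\]
Let $\tilde F$ be an estimator with maximal risk $\mathfrak R$. The first term above does not depend on $\theta$. By adding it to the responses, applying $\tilde F$, and subtracting it from the output, we get an estimator $\tilde G_u$ whose risk is at most $\mathfrak R$ at each signal $G_\theta+u^{-2}XUV^\top$.

Changing the signal by $\Delta$ changes the loss by at most $2\|\Delta\|_\infty$. By Pinsker's inequality, it changes the law of the sample by at most $\sqrt n\|\Delta\|_\infty$ in total variation. As the loss takes values in $[0,1]$, the risk of $\tilde G_u$ at the signal $G_\theta$ is at most
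\[
\mathfrak R+\min\big\{1,(2+\sqrt n)u^{-2}\|XUV^\top\|_\infty\big\}.
\]
Fix $\gamma>0$, integrate with respect to $\theta\sim\mathcal N(0,\gamma^{-1}\mathbf I)$, and let $u\to\infty$. By dominated convergence, $\mathfrak R$ is at least the Bayes risk of the linear model $Y_t=\langle\phi_{\I_t},\theta\rangle+\mathcal E_t$ under this prior.

Put $\Sigma_n=\sum_{t\leq n}\phi_{\I_t}\phi_{\I_t}^\top$. In the linear model, the posterior law of $\langle\phi_I,\theta\rangle$ is Gaussian with variance $v_I=\phi_I^\top(\gamma\mathbf I+\Sigma_n)^{-1}\phi_I$. The loss is a nondecreasing function of the absolute error, so the posterior mean is a Bayes rule. With $g\sim\mathcal N(0,1)$, the posterior risk at the cell $I$ is
\[
\E_g\min(v_Ig^2,1)\geq\min(v_I,1)\,\E\min(g^2,1)\geq\frac12\,\frac{v_I}{1+v_I},
\]
because $\E\min(g^2,1)=1-\sqrt{2/(\pi e)}>1/2$.

Let $\I_{n+1}$ be one more independent draw from $\Pi$. By the Sherman--Morrison formula and then by exchangeability,
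\[
2\mathfrak R\geq\E\frac{v_{\I_{n+1}}}{1+v_{\I_{n+1}}}
=\E\,\phi_{\I_{n+1}}^\top(\gamma\mathbf I+\Sigma_{n+1})^{-1}\phi_{\I_{n+1}}
=\frac{\E\,\Tr\big[(\gamma\mathbf I+\Sigma_{n+1})^{-1}\Sigma_{n+1}\big]}{n+1}.
\]
As $\gamma\downarrow0$, the trace increases to $\rank(\Sigma_{n+1})$, which is at least $\hat d_r$ by \eqref{eq:matroid}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

The key step is the maximal rank argument of Flanders \cite{flanders}, which is also behind the comparison of commutative and non-commutative ranks in \cite{FR}.

\begin{proof}
Let $v_1^\top,\dots,v_p^\top$ be the rows of $V$, so that $(XUV^\top)_{(i,j)}=x_i^\top Uv_j$. Split the Jacobian into the derivatives in $U$ and the derivatives in $V$, and let $k_U$ and $k_V$ be the maximal ranks of these two blocks. Then
\[
\max(k_U,k_V)\leq\hat d_r\leq k_U+k_V.
\]
The second block has rank $\sum_j\dim(U^\top W_j)$. A generic $U$ gives $k_V=\sum_j\min(r,\dim W_j)$. It remains to prove that the minimum over $W$ in $\hat e_r$ lies between $k_U$ and $2k_U$.

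The rank of the first block is that of the linear map
\[
\mathcal A_V:W_1\times\dots\times W_p\to\R^{m\times r},\qquad(w_1,\dots,w_p)\mapsto\sum_jw_jv_j^\top.
\]
Given $W$, let $W'_j$ be a complement of $W_j\cap W$ in $W_j$. The image of $\mathcal A_V$ is contained in $W\otimes\R^r+\sum_jW'_j\otimes v_j$. So the minimum is at least $k_U$.

Conversely, fix $V$ such that $\mathcal A_V$ has rank $k_U$, and let $\mathcal N$ be its kernel. We claim that $\mathcal A_{V'}w\in{\rm Im}\,\mathcal A_V$ for all $V'$ and all $w\in\mathcal N$. Suppose not, and choose $w^1,\dots,w^{k_U}$ whose images under $\mathcal A_V$ are linearly independent. For small $u\neq0$, the vectors $\mathcal A_{V+uV'}w^1,\dots,\mathcal A_{V+uV'}w^{k_U}$ and $u^{-1}\mathcal A_{V+uV'}w=\mathcal A_{V'}w$ are then linearly independent. This contradicts the maximality of $k_U$.

Let $W$ be spanned by all the components $w_j$ of all the elements $w$ of $\mathcal N$. Applying the claim to matrices $V'$ with a single nonzero row shows that $W\otimes\R^r\subset{\rm Im}\,\mathcal A_V$. Hence $r\dim W\leq k_U$. Moreover $\mathcal N\subset\prod_j(W_j\cap W)$, so that
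\[
\sum_j\big(\dim W_j-\dim(W_j\cap W)\big)\leq\sum_j\dim W_j-\dim\mathcal N=k_U.
\]
So the minimum is at most $2k_U$.
\end{proof}

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{anderson} T.~W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.}, 22, 1951.

\bibitem{AC} J.-Y. Audibert and O.~Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 39, 2011.

\bibitem{BBS} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 207, 2017.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bunea} F.~Bunea, Y.~She and M.~H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.}, 39, 2011.

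\bibitem{CCK} T.~Cai, A.~Chakraborty and S.~Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.

\bibitem{DRZ} D.~Dai, P.~Rigollet and T.~Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40, 2012.

\bibitem{dalalyan} A.~S. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56, 2020.

\bibitem{flanders} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, 37, 1962.

\bibitem{FR} M.~Fortin and C.~Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.}, 52, 2004.

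\bibitem{izenman} A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.}, 5, 1975.

\bibitem{KTT} F.~J. Kir\'aly, L.~Theran and R.~Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.}, 16, 2015.

\bibitem{klopp} O.~Klopp. Matrix completion by singular value thresholding: sharp bounds. \emph{Electron. J. Stat.}, 9, 2015.

\bibitem{KLT} V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 39, 2011.

\bibitem{LR} G.~Lecu\'e and P.~Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.}, 42, 2014.

\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem{liuweng} D.~Liu and H.~Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.

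\bibitem{luo} C.~Luo et al. Leveraging mixed and incomplete outcomes via reduced-rank modeling. \emph{J. Multivariate Anal.}, 167, 2018.

\bibitem{mai23} T.~T. Mai. From bilinear regression to inductive matrix completion: a quasi-Bayesian analysis. \emph{Entropy}, 25, 2023.

\bibitem{MA15} T.~T. Mai and P.~Alquier. A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. \emph{Electron. J. Stat.}, 9, 2015.

\bibitem{MA22} T.~T. Mai and P.~Alquier. Optimal quasi-Bayesian reduced rank regression with incomplete response. arXiv:2206.08619, 2022.

\bibitem{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50, 2022.

\bibitem{MVZ} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

\bibitem{nash} J.~Nash. Non-cooperative games. \emph{Ann. of Math.}, 54, 1951.

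\bibitem{RBG} L.~R\'onyai, L.~Babai and M.~K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.}, 14, 2001.

\bibitem{SC} A.~Singer and M.~Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.

\bibitem{wangyang} C.~Wang and Y.~Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

\end{thebibliography}
\end{footnotesize}

\end{document}
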